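\documentclass[11pt]{article}
\usepackage{times}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pdbal}{\textsc{pdbal}}

\title{\textbf{A Short Proof of the Query Bound for Targeted Active Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic diameter-based active learning (\pdbal) chooses experiments that shrink a posterior in a distance supplied by the user. The main theorem of Tosh, Tec, and Tansey bounds the number of experiments it needs. We derive this bound by writing the posterior diameter as a product of three factors and applying Markov's inequality to each. The resulting bound is sharper, and it does not require bounded densities or entropies.

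One correction to the statement is needed. The original proof treats a cover of the model class as fixed before the responses are seen, although the printed hypothesis lets the cover depend on them. We show that the theorem is false under the printed hypothesis, and we prove the full bound under a weak form of the hypothesis that the original proof uses.
\end{abstract}

\section{Introduction}

A scientist with a limited budget rarely needs to learn every parameter of a model. It is usually enough that the models which remain plausible agree on the question under study. \citet{ttt} formalize this goal through a distance between models, and their algorithm \pdbal{} seeks a posterior with small average diameter in that distance. Their main theorem (Section~4.2 of their paper) says that if every query splits the posterior well, then the diameter reaches $\epsilon$ after a number of queries that is logarithmic in $1/\epsilon$ and nearly linear in the dimension of the class.

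Their proof applies the Azuma--Hoeffding inequality to the relative decrements of a potential function. It then bounds the marginal likelihood from below using a Voronoi partition of the class, an estimate for the prior mass of the true cell, and a sub-Gamma tail bound. A union bound over all rounds joins the two parts.

Here we replace these steps by one identity and three expectations. An observed response has a density $p$ under the true model and a density $q$ under the posterior predictive, and its entropy $H$ suggests a typical density $r=e^{-H}$. The ratios $q/r$, $p/q$, and $r/p$ multiply to one. Splitting controls the first, the size of the class controls the second, and the noise condition controls the third. Markov's inequality then gives the theorem. The complete argument is in Appendices~\ref{app:lemma} and~\ref{app:main}, and it uses no lemma from earlier work.

We do not prove the statement exactly as it was printed, because that statement is false (Theorem~\ref{thm:lower}). Its covering hypothesis allows a different cover for each data set, while its proof uses the cells of the cover as if they had been fixed in advance. We make that requirement explicit. Every other hypothesis is kept, weakened, or dropped, and the conclusion is strengthened.

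\subsection{Related work}

\paragraph{Diameter-based active learning.}
The splitting index is due to \citet{dasgupta}. \citet{td} introduced its averaged form, along with the potential given by squared prior mass times average diameter. They also noted that a class of finite VC dimension can be replaced by its restriction to the unlabeled pool, a device we reuse in Proposition~\ref{prop:gauss}. \citet{th} handled noisy responses through supermartingales. Our first factor is the potential of \citet{ttt}, and its one-step contraction is their observation, which we reprove. The method was later applied to combination drug screens \citep{batchie}. We have not examined the analysis accompanying that article, so our comparisons refer to the 2022 preprint, which contains the simplest argument known to us.

\paragraph{Prediction with logarithmic loss.}
We bound our second factor by replacing a maximum of likelihoods with their sum. This is the classical way to bound the sum of \citet{shtarkov} for a finite class. \citet{liu} use it with adaptively chosen inputs, and \citet{wu} work with covers that are fixed before the data. The widened densities in Proposition~\ref{prop:gauss} are a Gaussian version of the smoothed covers in those two papers. Our third factor is handled by the usual Cram\'er--Chernoff calculation \citep[Chapter~2]{blm}. Our contribution is to assemble these ingredients into a short proof and to identify the needed correction.

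\section{Setting}
\label{sec:setting}

Each model $\theta\in\Theta$ assigns a density $P_\theta(y;x)$ to the response $y\in\mathcal Y$ at the point $x\in\mathcal X$. Densities are taken with respect to a common reference measure, and all functions are assumed measurable. The true model $\theta^\star$ is drawn from a prior $\pi$.

The learner has a \emph{seed} $\xi$, independent of $\theta^\star$, that contains its unlabeled data and its internal randomness. In round $t$ it chooses $x_t$ as a function of $\xi$ and the earlier responses, and receives a fresh draw $y_t\sim P_{\theta^\star}(\cdot;x_t)$. Thus $x_t$ is measurable with respect to $\F_{t-1}$, where $\F_t=\sigma(\xi,y_1,\dots,y_t)$. For the analysis, a learner that has terminated goes on making arbitrary available queries.

Let $\pi_t$ be the posterior given $\F_t$, with $\pi_0=\pi$. Its predictive density is
\[
\pi_t(y;x)=\E_{\theta\sim\pi_t}[P_\theta(y;x)],
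\]
so that $y_t$ has density $\pi_{t-1}(\cdot;x_t)$ given $\F_{t-1}$. The user supplies a symmetric function $\dist:\Theta\times\Theta\to[0,1]$ that vanishes on the diagonal. The learner's goal is to reduce the \emph{average diameter}
\[
D_t=\E_{\theta,\theta'\sim\pi_t}[\dist(\theta,\theta')].
\]

\section{Probabilistic DBAL}

Like the original analysis, ours concerns classes in which the noise level depends only on the query.

\begin{assum}
\label{as:entropy}
For each $x$, the densities $P_\theta(\cdot;x)$, $\theta\in\Theta$, have a common finite entropy $H(x)$.
\end{assum}

For such classes, \pdbal{} looks for a query with a small value of the score
\begin{equation}
\label{eq:score}
s_t(x)=e^{2H(x)}\,\E_{y\sim\pi_t(\cdot;x)}\,\E_{\theta,\theta'\sim\pi_t}
\big[\dist(\theta,\theta')P_\theta(y;x)P_{\theta'}(y;x)\big].
\end{equation}
A point $x$ \emph{$\rho$-splits} $\pi_t$ when $s_t(x)\le(1-\rho)D_t$. This is the only property of the queries that the upper bound uses.

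\section{Theory}
\label{sec:theory}

We now give the remaining assumptions, the upper bound, and the examples that force a correction. Proofs appear in Appendix~\ref{app:proofs}.

\subsection{Terminology}

\citet{ttt} assume that $\Theta$ has \emph{log-likelihood dimension} $(c,d)$. This means that for each $n\ge d$, each scale $\eta$, and each sequence $(x_1,y_1),\dots,(x_n,y_n)$, the set of log-likelihoods
\[
\Big\{\sum_{t=1}^n\log P_\theta(y_t;x_t):\theta\in\Theta\Big\}
\]
has an $\eta$-cover with at most $(cn/\eta)^d$ elements.\footnote{We take $0<\eta\le cn$. At larger scales the condition would ask for a cover with fewer than one element.} Their proof takes the Voronoi cells $\Theta_i$ of a $1$-cover and uses the equality $\Pr(\theta^\star\in\Theta_i)=\pi(\Theta_i)$. That equality is valid for cells fixed in advance. It can fail for cells built from the responses, which depend on $\theta^\star$. We therefore use the following form of the assumption.

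\begin{assum}
\label{as:cover}
For each integer $n\ge d$ there is a list $\Q_n$ of at most $(cn)^d$ conditional densities, depending only on the seed, such that almost surely
\[
\prod_{t=1}^n P_{\theta^\star}(y_t;x_t)\le e^2\max_{Q\in\Q_n}\prod_{t=1}^n Q(y_t;x_t).
\]
\end{assum}

If the $1$-cover can be fixed in advance, then its models form such a list. If only its cells can be fixed in advance, then one model from each cell will do. Assumption~\ref{as:cover} asks for less than either condition, since it is one-sided and allows densities from outside the class.

The noise condition is the \emph{entropy sub-Gamma} condition of \citet{ttt}.

\begin{assum}
\label{as:gamma}
There are $v,c'>0$ such that for all $\theta$, all $x$, and all $\lambda\in(0,1/c')$,
\[
\log\E_{y\sim P_\theta(\cdot;x)}\left[\left(\frac{e^{-H(x)}}{P_\theta(y;x)}\right)^{\lambda}\right]
\le\frac{v\lambda^2}{2(1-c'\lambda)}.
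\]
\end{assum}

Their leading example, Gaussian regression, satisfies these assumptions in the following cases. No bound on the responses is needed.

\begin{proposition}
\label{prop:gauss}
Let $P_\theta(\cdot;x)$ be Gaussian with mean $f_\theta(x)$ and fixed variance $\sigma^2$. Then Assumptions~\ref{as:entropy} and~\ref{as:gamma} hold with $v=c'=1$. Assumption~\ref{as:cover} holds in each of the following cases.
\begin{itemize}
\item[(i)] The means are $f_\theta(x)=\langle\theta,x\rangle$ in $\mathbb R^k$, with $\|\theta\|_2\le R$ and $\|x\|_2\le1$. Here $c=1+2R/\sigma$ and $d=\max\{k,2\}$.
\item[(ii)] The means take values in $[-R,R]$ and have pseudo-dimension at most $k$, where $k\ge1$. In each round the query is chosen from $m$ candidates determined by the seed. Here $c=\sqrt{1+2Rm/\sigma}$ and $d=2k$.
\end{itemize}
\end{proposition}

\subsection{Upper bounds}

No queries are needed when $D_0\le\epsilon$. Otherwise we have the following guarantee.

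\begin{theorem}
\label{thm:main}
Suppose Assumptions~\ref{as:entropy}--\ref{as:gamma} hold with $d\ge2$. Let $\rho\in(0,1]$, $\delta\in(0,1)$, and $\epsilon\in(0,D_0)$. A learner that makes $\rho$-splitting queries until $D_t\le\epsilon$ terminates, with probability at least $1-\delta$, within
\begin{equation}
\label{eq:T}
T=\left\lceil\frac4\rho\left(\log\frac{D_0}{\epsilon}+2d\log\frac{8cd}{\rho}
+\Big(3+2c'+\frac{4v}{\rho}\Big)\log\frac3\delta\right)\right\rceil
\end{equation}
queries.
\end{theorem}

\citet{ttt} further assume that $d\ge4$, $P_\theta(y;x)\le c_1$, and $e^{H(x)}\le c_2$. Their bound is
\begin{equation}
\label{eq:old}
O\left(\max\left\{
\Big(\frac{c_1c_2}{\rho}\Big)^2v\log\frac{c_1c_2}{\rho\delta},\;
\frac{d+c'}{\rho}\log\frac{(d+c')c}{\rho\delta},\;
\frac1\rho\log\frac{D_0}{\epsilon}\right\}\right).
\end{equation}
Theorem~\ref{thm:main} implies \eqref{eq:old}, with the usual convention that logarithms inside $O(\cdot)$ are at least one. Indeed, $H(x)\ge-\log c_1$ gives $c_1c_2\ge1$, so the first entry of \eqref{eq:old} absorbs the term of \eqref{eq:T} that contains $v$. Next, $\Q_n$ is nonempty for $n=\lceil d\rceil\le2d$, so
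\begin{equation}
\label{eq:cd}
2cd\ge1.
\end{equation}
Hence $8cd/\rho$ and $3/\delta$ are both at most $8(d+c')c/(\rho\delta)$, and the other two entries absorb the remaining terms.

To prove Theorem~\ref{thm:main}, we attach three numbers to round $t$:
\[
p_t=P_{\theta^\star}(y_t;x_t),\qquad q_t=\pi_{t-1}(y_t;x_t),\qquad r_t=e^{-H(x_t)}.
\]
All three are positive and finite almost surely. Let $\chi_t$ be the indicator that $x_t$ $\rho$-splits $\pi_{t-1}$, and set
\[
A=D_T\prod_{t=1}^T\chi_t\Big(\frac{q_t}{r_t}\Big)^2,\qquad
B=\prod_{t=1}^T\frac{p_t}{q_t},\qquad
C=\prod_{t=1}^T\frac{r_t}{p_t}.
\]
The ratios cancel, so whenever the first $T$ queries are all $\rho$-splitting,
\begin{equation}
\label{eq:identity}
D_T=AB^2C^2.
\end{equation}
The theorem follows from \eqref{eq:identity}, Markov's inequality, and one expectation for each factor.

\begin{lemma}
\label{lem:three}
Suppose Assumptions~\ref{as:entropy}--\ref{as:gamma} hold. For any integer $T\ge d$ and for $\lambda=1/(c'+2v/\rho)$,
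\[
\E[A]\le e^{-\rho T}D_0,\qquad
\E[B]\le e^2(cT)^d,\qquad
\E[C^\lambda]\le e^{\lambda\rho T/4}.
\]
\end{lemma}

\subsection{Lower bounds}

With log-likelihood dimension in place of Assumption~\ref{as:cover}, no bound of the form \eqref{eq:old} can hold. Call $\Theta$ a \emph{noisy binary class} if each model has a labeling $f_\theta:\mathcal X\to\{0,1\}$ and responds with $f_\theta(x)$ with probability $3/4$ and with $1-f_\theta(x)$ otherwise.

\begin{theorem}
\label{thm:lower}
Every noisy binary class has log-likelihood dimension $(3,4)$, satisfies Assumptions~\ref{as:entropy} and~\ref{as:gamma} with $v=c'=1$, and satisfies the boundedness conditions with $c_1=1$ and $c_2=2$. Moreover, the following hold.
\begin{itemize}
\item[(i)] Let $\Theta=\{0,1\}^m$ and $f_\theta(x)=\theta_x$ for $x\in\{1,\dots,m\}$, with the uniform prior and the normalized Hamming distance. The queries $x_t=t$ are all $1/5$-splitting, but $D_t\le3/8$ first holds at $t=m$.
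\item[(ii)] Let $\Theta=\mathcal X=[0,1]$ and $f_\theta(x)=\mathbf 1[x\ge\theta]$, with the uniform prior and $\dist(\theta,\theta')=\mathbf 1[\theta\ne\theta']$. In every round the posterior median minimizes the score and is $1/5$-splitting, but $D_t=1$ for all $t$.
\end{itemize}
\end{theorem}

With $\epsilon=3/8$ and $\delta=1/2$, the expression \eqref{eq:old} is an absolute constant in both examples. Part~(i) thus refutes the printed statement with finite classes and nonadaptive queries. It also shows that the linear dependence on $d$ in Theorem~\ref{thm:main} is necessary, since Assumption~\ref{as:cover} holds there with $\Q_n=\Theta$, $d=m$, and $c=2/m$.

Part~(ii) shows that using a stronger metric in the data-dependent cover would not help. Thresholds produce at most $n+1$ likelihood vectors on any $n$ observations, so their covers are small in every metric.

\section{Discussion}

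The query bound for \pdbal{} follows from a cancellation among three density ratios. Working with expectations of products removes the need for bounded increments, which is why $c_1$ and $c_2$ disappear. Comparing each member of the cover directly with the posterior predictive removes the need for a partition or an estimate of prior mass.

\paragraph{Limitations.}
We retain the well-specified prior and the common entropy of the original analysis, and we likewise take the supply of splitting queries as given. For general classes of bounded pseudo-dimension, Proposition~\ref{prop:gauss} incurs a logarithmic dependence on the number of candidates. We do not know whether the term of order $v\rho^{-2}\log(1/\delta)$ is necessary. Our counterexamples concern only the upper bound of \citet{ttt}, and have no bearing on their lower bounds or experiments.

\appendix

\section{Proofs from Section~\ref{sec:theory}}
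\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:three}}
\label{app:lemma}

In each case we bound one round and then apply the tower property $T$ times.

\paragraph{The factor $A$.}
Bayes' rule says that $\pi_t$ has density $P_\theta(y_t;x_t)/q_t$ with respect to $\pi_{t-1}$. Hence
\[
q_t^2D_t=\E_{\theta,\theta'\sim\pi_{t-1}}\big[\dist(\theta,\theta')P_\theta(y_t;x_t)P_{\theta'}(y_t;x_t)\big].
\]
Averaging over $y_t$ and comparing with \eqref{eq:score} gives
\begin{equation}
\label{eq:step}
\E\big[(q_t/r_t)^2D_t\mid\F_{t-1}\big]=s_{t-1}(x_t).
\end{equation}
The indicator $\chi_t$ is $\F_{t-1}$-measurable, so the definition of splitting yields
\[
\E\big[\chi_t(q_t/r_t)^2D_t\mid\F_{t-1}\big]\le(1-\rho)D_{t-1}\le e^{-\rho}D_{t-1}.
\]
Applying this for $t=T,\dots,1$ gives $\E[A]\le e^{-\rho T}D_0$.

\paragraph{The factor $B$.}
The list $\Q_T$ is determined by $\F_0$. Each of its members $Q$ satisfies
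\[
\E\left[\frac{Q(y_t;x_t)}{q_t}\,\middle|\,\F_{t-1}\right]
=\int_{\{y\,:\,\pi_{t-1}(y;x_t)>0\}}Q(y;x_t)\,dy\le1.
\]
Thus $\prod_{t\le T}Q(y_t;x_t)/q_t$ has mean at most one given $\F_0$. Bounding the maximum in Assumption~\ref{as:cover} by a sum,
\[
\E[B]\le e^2\,\E\Bigg[\sum_{Q\in\Q_T}\prod_{t=1}^T\frac{Q(y_t;x_t)}{q_t}\Bigg]\le e^2(cT)^d.
\]

\paragraph{The factor $C$.}
Our choice of $\lambda$ lies in $(0,1/c')$ and satisfies $1-c'\lambda=2v\lambda/\rho$. So Assumption~\ref{as:gamma} gives
\[
\E\big[(r_t/p_t)^\lambda\mid\F_{t-1},\theta^\star\big]\le e^{\lambda\rho/4}.
\]
Applying this for $t=T,\dots,1$ gives $\E[C^\lambda]\le e^{\lambda\rho T/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

By \eqref{eq:T} and \eqref{eq:cd} we have $T\ge d$, so Lemma~\ref{lem:three} applies. Put $K=3/\delta$. Markov's inequality, applied to $A$, $B$, and $C^\lambda$, shows that with probability at least $1-\delta$ we have all three of
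\[
A\le Ke^{-\rho T}D_0,\qquad B\le Ke^2(cT)^d,\qquad C\le K^{1/\lambda}e^{\rho T/4}.
\]
Suppose these hold and the learner has not terminated before its $T$th query. Then its first $T$ queries are $\rho$-splitting, and \eqref{eq:identity} gives
\[
D_T\le D_0K^{3+2/\lambda}\,e^4(cT)^{2d}\,e^{-\rho T/2}
\le D_0K^{3+2/\lambda}\Big(\frac{8cd}{\rho}\Big)^{2d}e^{-\rho T/4}
\le\epsilon.
\]
The second inequality uses $z\le e^{z-1}$ at $z=\rho T/(8d)$, together with $d\ge2$. The third follows from \eqref{eq:T}, since $3+2/\lambda=3+2c'+4v/\rho$. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}

The entropy is $\frac12\log(2\pi e\sigma^2)$ for every $\theta$ and $x$. The left side of Assumption~\ref{as:gamma} is $\log\E[e^{\lambda(G^2-1)/2}]$ for a standard normal $G$. For $0<\lambda<1$ it equals
\[
-\frac\lambda2-\frac12\log(1-\lambda)=\frac12\sum_{j\ge2}\frac{\lambda^j}{j}\le\frac{\lambda^2}{2(1-\lambda)}.
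\]

For Assumption~\ref{as:cover}, it is enough to find at most $(cn)^d$ functions $g$, depending only on the seed, such that every $f_\theta$ is within $\sigma/n$ of a single $g$ at all points available in the first $n$ rounds. To see this, let $\varphi$ be the centered Gaussian density with variance $\sigma^2$, and put
\[
Q_g(y;x)=\frac1{1+\gamma}\max_{|u|\le\sigma/n}\varphi(y-g(x)-u),
\qquad \gamma=\frac{2\sigma}{n}\varphi(0)\le\frac1n.
\]
The maximum consists of the two halves of a Gaussian density joined by a flat piece of width $2\sigma/n$, so $Q_g$ is a density. If $|f_\theta(x)-g(x)|\le\sigma/n$, then $P_\theta(y;x)\le(1+1/n)Q_g(y;x)$ for all $y$. Over $n$ rounds these factors multiply to at most $e$.

In case~(i), take the linear functions given by a maximal $\sigma/n$-separated subset of the ball of radius $R$. By comparing volumes, there are at most $(1+2Rn/\sigma)^k\le(cn)^d$ of them.

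In case~(ii), round each $f_\theta$ down to the grid $\{-R+j\sigma/n:j\ge0\}$ at the at most $mn$ candidates, and set it to zero elsewhere. The result is determined by the bits $\mathbf 1[f_\theta(x)\ge a]$, where $x$ is a candidate and $a$ is a grid point in $(-R,R]$. There are $M\le2Rmn^2/\sigma$ such pairs $(x,a)$. By the definition of pseudo-dimension, these indicator functions form a class of VC dimension at most $k$. The lemma of \citet{sauer} says that such a class has at most $\sum_{i\le k}\binom Mi\le(M+1)^k$ patterns on $M$ points. Finally, $(M+1)^k\le(cn)^{2k}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Every response distribution in a noisy binary class has the same entropy $H$, with $e^H=4/3^{3/4}<2$, and all probabilities are at most one. The variable $-\log P_\theta(y;x)-H$ has mean zero and lies in an interval of length $\log3$. By Hoeffding's lemma \citep[Lemma~2.2]{blm}, its log moment generating function is at most $\lambda^2(\log3)^2/8\le\lambda^2/2$. So Assumption~\ref{as:gamma} holds with $v=c'=1$.

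On any $n$ observations, the log-likelihoods lie in an interval of length $n\log3$. A maximal $\eta$-separated subset of them is an $\eta$-cover, and its size $N$ satisfies $(N-1)\eta\le n\log3$. Either $N=1$ or $N\le2(N-1)\le3n/\eta$. In both cases $N\le(3n/\eta)^4$ for $0<\eta\le3n$, so the log-likelihood dimension is $(3,4)$.

Suppose now that the two responses to $x_t$ each have predictive probability $1/2$, and that $D_t\le D_{t-1}$ for both. Then \eqref{eq:step} gives
\[
s_{t-1}(x_t)\le\frac{e^{2H}}4D_{t-1}=\frac4{\sqrt{27}}D_{t-1}\le\frac45D_{t-1},
\]
so $x_t$ is $1/5$-splitting. We check these two conditions in each example.

In~(i), the coordinates remain independent under the posterior. An unqueried coordinate is a fair bit, so the two responses to it are equally likely. Two posterior draws disagree with probability $1/2$ at an unqueried coordinate, and with probability $2\cdot\frac34\cdot\frac14=\frac38$ at a queried one. Hence $D_t=\frac12-\frac{t}{8m}$ for $t\le m$. This decreases with $t$ and first reaches $3/8$ at $t=m$.

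In~(ii), every posterior has a density on $[0,1]$, so $D_t=1$ for all $t$. The predictive probability of the response $1$ at $x$ is $a=\frac14+\frac12\pi_t([0,x])$, which equals $1/2$ at the posterior median. By \eqref{eq:score}, $s_t(x)=e^{2H}\big(a^3+(1-a)^3\big)$, and this is smallest at $a=1/2$. \qed

\end{document}
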